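\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\rmin}{r_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp limits of node-based functional observer design\\ in large-scale networks}
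\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional observer estimates a few target nodes of a network without reconstructing the whole state. In the design of Montanari, Duan, Aguirre, and Motter, it does so by also estimating auxiliary nodes selected from the graph, and its order is the number of estimated nodes. Here, we determine how much order reduction an efficient selection rule can guarantee in linear networks with $n$ nodes, self-links, and generic weights. For fixed $a,b\in(0,1)$, distinguishing minimum order at most $n^a$ from minimum order at least $n-n^b$ takes polynomial time if $a+b\le1$ and is NP-hard if $a+b>1$. In undirected networks of maximum degree three with one target, it is NP-hard to distinguish order at most $n^\varepsilon$ from order at least $(1-\varepsilon)n$, for arbitrarily small fixed $\varepsilon>0$. These statements concern the algebraic condition for the existence of the observer, and both hardness results persist when its poles must also be assignable. Thus, unless $\mathrm P=\mathrm{NP}$, a problem previously reported to be exactly solvable in polynomial time cannot be approximated within $n^{1-\varepsilon}$, although the full-state observer is within a factor $n$ of optimal. The main step is to prove the same inapproximability, in terms of circuit size, for the smallest input set accepted by a monotone circuit.
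\end{abstract}

Operators of power grids, biologists studying regulatory networks, and epidemiologists often need the values of a few variables that they cannot measure. An observer recovers such variables from the available measurements and a model of the dynamics. The Luenberger observer \cite{Luenberger} does this by tracking every unmeasured node, so its order grows with the network. A \emph{functional observer} tracks only the targets and enough auxiliary variables to close its equations \cite{Darouach,FTJ}. Its advantage depends on finding a small set of auxiliary variables.

Montanari \emph{et al.} \cite{MDAM} brought this idea to large networks by taking the auxiliary variables to be nodes and selecting them from the graph. The selection needs no numerical rank computations, and it remains valid for almost all link weights. Their Algorithm~2 runs in polynomial time, and their Corollary~2 states that it returns the least possible order among such selections. Later work developed the structural theory of functional observability \cite{MDM,ZFD}. For known numerical weights and auxiliary variables that may be arbitrary linear combinations of states, Fernando \cite{F1,F2} recently determined the minimum order by rank computations. Those results do not cover the selection of nodes. The hardness results closest to this setting concern the placement of actuators or sensors \cite{Olshevsky,JOPT,ZFD}, whereas here the sensors are given.

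The selection of nodes turns out to be related to a classical problem: finding the smallest input set accepted by a circuit of AND and OR gates \cite{ABMP}. For circuits of size $Z$, the strongest earlier NP-hardness results known to us exclude approximation factors of the form $Z^{o(1)}$, namely $2^{(\log Z)^{1-o(1)}}$ \cite{DS} and $Z^{1/(\log\log Z)^{O(1)}}$ \cite{DHK,Hirahara}. Polynomial factors were obtained under a conjecture on planted dense subgraphs \cite{CNW}, and for circuits that accept a monotone family of sets but are not themselves monotone \cite{Umans,TUZ}. The latter results do not transfer to observers, because solutions of the node selection problem are closed under union and provide no negation.

In this paper, we find the limit of efficient node selection. There are three contributions. First, we locate the exact threshold, in the exponents, between the order reduction that can be guaranteed in polynomial time and the reduction that is NP-hard to guarantee. Second, we show that no fixed percentage of the order can be saved with a guarantee, unless $\mathrm P=\mathrm{NP}$, even in undirected networks of degree three that admit an observer of order $n^\varepsilon$. Third, to prove these results, we raise the NP-hardness factor for monotone circuits to $Z^{1-\varepsilon}$.

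\section*{Results}

\noindent\textbf{Node-based functional observers.}
Consider the system
\[
\dot{\bm x}=A\bm x+B\bm u,\qquad \bm y=C\bm x,\qquad \bm z=F\bm x
\]
on a set $\cX$ of $n$ nodes. There is a link $j\to i$, and $j$ is a \emph{predecessor} of $i$, when $A_{ij}$ is a free parameter. All other entries of $A$ are zero. Throughout, every node has a self-link, and \emph{generic} means for all values of the parameters outside a set of measure zero. For $\cW\subseteq\cX$, let $I_{\cW}$ be the matrix whose rows are the unit row vectors $\bm e_w$, $w\in\cW$. We take $C=I_{\cS}$ and $F=I_{\cT}$, where $\cS$ is a set of $q\ge1$ sensors and $\cT$ is a disjoint set of $r\ge1$ targets.

An observer for $F_0\bm x$, where $\row F\subseteq\row F_0$, is governed by Darouach's conditions \cite{Darouach,FTJ}:
\begin{align}
\rank[C;\,CA;\,F_0;\,F_0A]&=\rank[C;\,CA;\,F_0],\label{eq.alg}\\
\rank[C;\,CA;\,\lambda F_0-F_0A]&=\rank[C;\,CA;\,F_0]\quad\text{for all }\lambda\in\mathbb C,\label{eq.spec}
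\end{align}
where semicolons stack rows. The algebraic condition \eqref{eq.alg} makes the estimation error obey an autonomous equation. Condition \eqref{eq.spec} then allows the poles of that equation to be assigned freely. The order of the observer is the number of rows of $F_0$.

We call a set $\cW$ with $\cT\subseteq\cW\subseteq\cX\setminus\cS$ \emph{feasible} if $F_0=I_{\cW}$ generically satisfies \eqref{eq.alg}, and \emph{assignable} if it generically satisfies both conditions. The quantity addressed by Algorithm~2 and Corollary~2 of \cite{MDAM} is
\[
\rmin=\min\{|\cW|:\cW\text{ is feasible}\}.
\]
The set $\cX\setminus\cS$ is always feasible and gives the Luenberger order $n-q$. Unit rows are no restriction if $F_0$ is to be chosen from the graph alone: every fixed matrix $F_0$ that generically satisfies \eqref{eq.alg} has at least $\rmin$ rows (Supporting Information, Corollary~\ref{cor.fixed}).

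Feasibility has a simple description. Say that a node $j$ is \emph{determined} by $\cW$ if, generically, $\bm e_j\in\row[C;CA;I_{\cW}]$, and let $\cD(\cW)$ be the set of these nodes. Then $\cW$ is feasible exactly when every predecessor of every node of $\cW$ is determined (Lemma~\ref{lem.feasible}).

\bigskip
\noindent\textbf{Choices created by a sensor.}
A sensor with two unmeasured predecessors supplies one linear relation between them, so estimating either one determines the other. The two options can have very different costs. Consider a target $\tau$, sensors $s_1,s_2$, and, in addition to the self-links, the links
\[
w_{n-5}\to\cdots\to w_1\to v\to\tau\to s_1,\qquad v\to s_2,\qquad v'\to s_2 .
\]
The set $\{\tau,v'\}$ is feasible, because $v'$ determines $v$. A feasible set that omits $v'$ must contain $v$, and hence the whole chain. Algorithm~2 of \cite{MDAM} appends only predecessors of nodes already selected, so it never selects $v'$. It returns order $n-3$, although $\rmin=2$. The minimality stated in Corollary~2 of \cite{MDAM} therefore fails. We next show that no efficient algorithm avoids errors of nearly this size, unless $\mathrm P=\mathrm{NP}$.

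\bigskip
\noindent\textbf{A sharp threshold for order reduction.}
Suppose that a feasible set of $k$ nodes exists. If the network is divided into $k+2$ parts, this set avoids two of them. Trying every pair of parts yields a feasible set that omits about $2n/k$ nodes when $1\ll k\ll n$ (Methods). Our main result is that the exponent of this modest saving is the best possible:

\begin{quote}
\emph{Fix $a,b\in(0,1)$. Distinguishing networks with $\rmin\le n^a$ from networks with $\rmin\ge n-n^b$ can be done in polynomial time if $a+b\le1$, and is NP-hard if $a+b>1$.}
\end{quote}

\noindent
The two halves are Theorem~\ref{th.alg} and part~1 of Theorem~\ref{th.net} in the Supporting Information. For example, if a feasible set of $n^{0.1}$ nodes exists, one can efficiently find a feasible set that omits more than $n^{0.9}$ nodes, for large $n$. An efficient algorithm that always omitted $n^{0.91}$ nodes in this situation would imply $\mathrm P=\mathrm{NP}$.

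The hard networks have one target and are structurally observable. Their small feasible sets, when they exist, can be taken assignable. The hardness therefore holds whether condition \eqref{eq.spec} is dropped, imposed for all $\lambda$, or imposed only for some $\lambda$, such as the eigenvalues of $A$ or the closed right half-plane.

\bigskip
\noindent\textbf{Sparse undirected networks.}
The networks that establish the threshold have directed links and unbounded degree. A gap of almost the whole range remains without either feature (Theorem~\ref{th.net}, part~2):

\begin{quote}
\emph{Fix $\varepsilon\in(0,1/2)$. In connected undirected networks with maximum degree three and one target, it is NP-hard to distinguish the existence of an assignable set of at most $n^\varepsilon$ nodes from $\rmin\ge(1-\varepsilon)n$.}
\end{quote}

\noindent
Here \emph{undirected} means that the reverse of each link is present, and self-links do not count toward the degree. The statement also holds for generic symmetric weights (Remark~\ref{rem.sym}). Unless $\mathrm P=\mathrm{NP}$, it follows that $\rmin$ cannot be approximated within $n^{1-\varepsilon}$ in polynomial time for any $\varepsilon>0$. Nor can an efficient node selection guarantee a one percent saving over the Luenberger observer, even when order $n^\varepsilon$ is attainable.

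Every sensor in these networks has at most two unmeasured predecessors. This cannot be lowered to one. In that case $\cD(\cW)=\cW\cup\cD(\emptyset)$, and a backward search from the targets that stops at $\cD(\emptyset)$ finds the optimum.

\bigskip
\noindent\textbf{Monotone circuits as the source of hardness.}
Feasibility combines two operations. An estimated node requires \emph{all} of its predecessors, while a sensor lets a requirement be met by \emph{either} of two nodes. A network can thus simulate a circuit of AND and OR gates (Methods). The gap comes from the following consequence of Theorem~\ref{th.circuit}:

\begin{quote}
\emph{For every $\varepsilon>0$, it is NP-hard to approximate within $Z^{1-\varepsilon}$ the least cardinality of an input set accepted by a monotone circuit of size $Z$ and unrestricted depth.}
\end{quote}

\noindent
Following Umans \cite{Umans}, we encode a string by its neighborhood in a disperser, so that any set missing a fixed fraction of the inputs contains only polynomially many encodings. The difficulty is to recover the encoded strings without negation. We encode \emph{every prefix} of a truth assignment, which lets the circuit extend its list of strings one bit at a time. The list is kept in a hash table addressed by residues modulo a prime, as in Karp--Rabin fingerprinting \cite{KR}. A collision merges two records and can cause a false acceptance, but never a false rejection. Some prime in a polynomial range has no collisions, so the AND of the tables over all these primes is correct.

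Hashing was used earlier by Marx \cite{Marx} to prove parameterized inapproximability for monotone circuits. The final step, composing a circuit with itself, is the standard amplification used in \cite{ABMP}. The step we add is the monotone decoding of prefixes in polynomial size. The reduction is deterministic and does not use the PCP theorem.

\section*{Discussion}

Restricting the auxiliary variables to nodes was introduced to make observer design scalable. It does make a valid observer easy to find, but it makes a nearly minimal one hard to find. Without the restriction, the minimum order follows from rank computations \cite{F1,F2}. By Corollary~\ref{cor.fixed}, the same hardness applies to every design that fixes $F_0$ independently of the weights. Unless $\mathrm P=\mathrm{NP}$, a substantially better worst-case guarantee must use the weights or assume more about the graph than bounded degree.

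The hardness extends to the bi-level problem of \cite{MDAM}, in which at most $q$ sensors are chosen from a candidate set to minimize the order. Take the candidates to be the $q$ sensors of one of our networks. Omitting sensors cannot lower $\rmin$, since a set $\cW$ that is feasible for a subset of $\cS$ gives the feasible set $\cW\setminus\cS$ for $\cS$.

Our results concern the worst case, and the reduction produces very large networks when $\varepsilon$ is small. They do not contradict the savings observed in \cite{MDAM} on model networks and power grids. Three questions remain open. First, how far from optimal is the algorithm of \cite{MDAM} on small-world and scale-free networks? Second, is the threshold still $a+b=1$ in undirected networks of bounded degree? Third, which structural properties of real networks allow good approximations? For circuits, bounded depth is known to permit a factor polynomially smaller than the size \cite{CMV}.

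\section*{Methods}

\noindent\textbf{Order reduction algorithm.}
The following procedure attains the saving used above. Each set $\cD(\cY)$ is computed by maximum matchings (Lemma~\ref{lem.feasible}).

\begin{quote}
\textbf{Algorithm 1.} For each $k=1,\dots,n$, divide $\cX$ into $k+2$ parts, possibly empty, each with at least $\lfloor n/(k+2)\rfloor$ nodes. For each pair of parts:
\begin{enumerate}
\item Let $\cY$ consist of the unmeasured nodes outside the two parts.
\item While some node of $\cY$ has a predecessor outside $\cD(\cY)$, delete that node from $\cY$.
\item Record $\cY$ if $\cT\subseteq\cY$.
\end{enumerate}
Return the smallest recorded set.
\end{quote}

\noindent\textbf{Construction of a network from a circuit.}
We first express the gates of a monotone circuit as \emph{demands}. An OR gate $g$ fed by $g_1,\dots,g_k$ has the single demand $(g;g_1,\dots,g_k)$. An AND gate fed by $g_1,\dots,g_k$ has the $k$ demands $(g;g_1),\dots,(g;g_k)$. The \emph{core network} is undirected, has a self-link at every node, and consists of the following pieces.
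\begin{enumerate}
\item Each input or gate $g$ has a \emph{block} $\cP_g$, which is a path of unmeasured nodes.
\item Each demand $(g;g_1,\dots,g_k)$ has its own \emph{relay}, which is a path
\[
v_0-s_1-v_1-s_2-\cdots-s_k-v_k
\]
with sensors $s_1,\dots,s_k$ and unmeasured nodes $v_0,\dots,v_k$. The node $v_0$ is joined to $\cP_g$ and to $\cP_{g_1}$. For $j\ge1$, the node $v_j$ is joined to $\cP_{g_j}$.
\item The only target $\tau$ is joined to the block of the output gate and to a sensor that has no other neighbor.
\end{enumerate}
A block has one node for each edge joined to it in items~2 and~3, and each such edge ends at its own node. All degrees are therefore at most three.

An \emph{extension} of the core is obtained by lengthening blocks and adding \emph{sources}. A source is an unmeasured node whose only predecessor is itself. It has directed links to one or more block nodes and no further links.

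\clearpage
\begin{center}\Large\textbf{Supporting Information}\end{center}

\noindent\textbf{Notation.}
We use \emph{nodes} and \emph{links} for networks, and \emph{vertices} and \emph{wires} for circuits. We write $[N]=\{1,\dots,N\}$. Binary strings are also read as integers, with the most significant bit first. All reductions are deterministic and start from 3-SAT. The formula is assumed to be longer than any constant required, which can be arranged by repeating clauses.

\section{Background on monotone circuits and dispersers}

\begin{defin}
A \emph{monotone circuit} is a directed acyclic graph with an output gate that can be reached from every vertex. Vertices without incoming wires are \emph{inputs}, and all others are AND or OR gates. Its \emph{size} is the number of vertices plus the number of wires. It \emph{accepts} a set $\cJ$ of inputs if the output is $1$ when exactly the inputs in $\cJ$ are $1$.

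A \emph{certificate} is a set $\cQ$ of vertices that contains the output and, for every demand $(g;g_1,\dots,g_k)$ with $g\in\cQ$, contains some $g_j$. Its \emph{volume} $\vol\cQ$ is $|\cQ|$ plus the number of wires incident with $\cQ$.
\end{defin}

The vertices that evaluate to $1$ on an accepted set form a certificate. Conversely, the inputs in a certificate form an accepted set, by induction along the wires.

Guruswami, Umans, and Vadhan \cite[Theorem 1.5]{GUV} give, for every constant $\alpha>0$, a polynomial-time computable extractor for $\ell$-bit sources of min-entropy $k$, with error $\eta$, seed length $O(\log\ell+\log(1/\eta))$, and at least $(1-\alpha)k$ output bits. We need only the following consequence.

\begin{lemma}[Dispersers \cite{GUV}]\label{lem.disp}
Fix $\alpha,\eta\in(0,1)$. There is a constant $c_0$ such that, for all integers $\ell\ge2$, $k\le\ell$, and $1\le\mu\le(1-\alpha)k$, there are nonempty sets $\Gamma(\sigma)\subseteq[2^\mu]$, $\sigma\in\{0,1\}^\ell$, with the following properties:
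\begin{enumerate}
\item $|\Gamma(\sigma)|\le\ell^{c_0}$, and $\Gamma(\sigma)$ is computable in time polynomial in $\ell$;
\item $\bigl|\bigcup_{\sigma\in\cU}\Gamma(\sigma)\bigr|\ge(1-\eta)2^\mu$ for every $\cU\subseteq\{0,1\}^\ell$ with $|\cU|\ge2^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Truncate the output of the extractor to $\mu$ bits, and let $\Gamma(\sigma)$ be the set of its outputs on $\sigma$ over all seeds. For $\sigma$ uniform on $\cU$ and a uniform seed, the output is within total variation distance $\eta$ of uniform. Its support therefore has at least $(1-\eta)2^\mu$ elements.
\end{proof}

\section{Feasible sets and the attainable order reduction}

\begin{theor}\label{th.alg}
Algorithm~1 runs in polynomial time and returns a feasible set with at most $n-2\lfloor n/(\rmin+2)\rfloor$ nodes. For fixed $a,b\in(0,1)$ with $a+b\le1$, the cases $\rmin\le n^a$ and $\rmin\ge n-n^b$ can be distinguished in polynomial time.
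\end{theor}

The proof rests on the description of feasibility given in the main text.

\begin{lemma}[Feasibility]\label{lem.feasible}
The set $\cD(\cW)$ is increasing in $\cW$ and computable in polynomial time. A set $\cW$ with $\cT\subseteq\cW\subseteq\cX\setminus\cS$ is feasible if and only if all predecessors of its nodes belong to $\cD(\cW)$.
\end{lemma}

\begin{proof}
Monotonicity is immediate. Membership of $j$ is decided by comparing the generic ranks of $[C;CA;I_{\cW}]$ and $[C;CA;I_{\cW};\bm e_j]$. After the unit rows are scaled by new parameters, the nonzero entries of these matrices are independent. Their generic ranks are thus the sizes of maximum matchings between rows and columns.

Let $\cV=\row[C;CA;I_{\cW}]$. Condition \eqref{eq.alg} says that $\bm e_wA=\sum_{j\to w}A_{wj}\bm e_j$ belongs to $\cV$ for all $w\in\cW$. This holds generically if all the predecessors are determined. Suppose instead that $j\to w$ with $w\in\cW$ and $j\notin\cD(\cW)$. The space $\cV$ does not depend on $A_{wj}$, because $w$ is not a sensor. For generic values of the other weights, $\bm e_j\notin\cV$, so at most one value of $A_{wj}$ puts $\bm e_wA$ in $\cV$. Hence \eqref{eq.alg} fails generically.
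\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.alg}]
There are $O(n^3)$ pairs of parts and at most $n$ deletions for each, so the running time is polynomial. Every recorded set is feasible by Lemma~\ref{lem.feasible}.

Let $\cW$ be feasible with $|\cW|=\rmin$, take $k=\rmin$, and choose two parts disjoint from $\cW$. Initially $\cW\subseteq\cY$. While this inclusion holds, the predecessors of $\cW$ lie in $\cD(\cW)\subseteq\cD(\cY)$, so no node of $\cW$ is deleted. The final set $\cY$ thus contains $\cT$ and is recorded. It omits both parts, which gives the bound.

If $\rmin\le n^a$, the output omits at least $(2-o(1))n^{1-a}$ nodes. For $a+b\le1$ and large $n$, this exceeds $n^b$, which is impossible when $\rmin\ge n-n^b$. Networks of bounded size are handled by enumeration.
\end{proof}

\begin{corol}\label{cor.fixed}
Let $F_0$ be a fixed real matrix with $r_0$ rows and $\row F\subseteq\row F_0$. If $F_0$ generically satisfies \eqref{eq.alg}, then $r_0\ge\rmin$.
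\end{corol}

\begin{proof}
Let $\cU\supseteq\cT$ be the set of unmeasured nodes whose columns in $F_0$ are nonzero. Fix generic values for the sensor rows of $A$, and put $\cV=\row[C;CA;F_0]$. The rows of $F_0A$ are affine in the remaining weights. They lie in $\cV$ for almost all values of these weights, and hence for all values. Differentiating with respect to $A_{wj}$ gives $\bm e_j\in\cV$ whenever $j\to w$ and $w\in\cU$. The self-links now give $\cV=\row[C;CA;I_{\cU}]$.

The subspace $\row[C;CA;F]$ has codimension at most $r_0-r$ in $\cV$. We can therefore add at most $r_0-r$ nodes of $\cU$ to $\cT$ to obtain a set $\cW$ with $\row[C;CA;I_{\cW}]=\cV$. All predecessors of $\cW$ are determined, so $\cW$ is feasible.
\end{proof}

\section{Inapproximability for monotone circuits}

\begin{theor}\label{th.circuit}
Fix $\gamma\in(0,1)$. From a 3-CNF formula $\varphi$ of length $m$, one can construct in polynomial time a monotone circuit with $M$ inputs and size at most $M^{1+\gamma}$, where $M\ge m$ is a power of two, such that:
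\begin{enumerate}
\item if $\varphi$ is satisfiable, some certificate has volume at most $M^\gamma$;
\item if $\varphi$ is unsatisfiable, every accepted set has at least $(1-\gamma)M$ inputs.
\end{enumerate}
\end{theor}

The optima in the two cases differ by a factor of at least $(1-\gamma)M^{1-\gamma}$. For small $\gamma$ and large $m$, this exceeds $Z^{1-\varepsilon}$, where $Z\le M^{1+\gamma}$ is the size, which gives the statement in the main text. The proof has two steps. Lemma~\ref{lem.hash} creates the gap relative to the number of inputs. Self-composition then makes the size almost linear in that number.

\begin{lemma}[Monotone decoding]\label{lem.hash}
Fix $\eta\in(0,1)$. There is a constant $c\ge1$ with the following property. Given a 3-CNF formula $\varphi$ of length $m$ and a power of two $N\ge2$ with $N^2\le2^m$, one can construct, in time polynomial in $m$ and $N$, a monotone circuit $f$ with $N$ inputs and size at most $m^cN^9$ such that:
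\begin{enumerate}
\item if $\varphi$ is satisfiable, $f$ accepts a set of at most $m^c$ inputs;
\item if $\varphi$ is unsatisfiable, every set accepted by $f$ has at least $(1-\eta)N$ inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\varphi$ as a formula in $m$ variables. We allow the constants $0$ and $1$ in the circuit until the last step.

\smallskip
\emph{Encoding.} Apply Lemma~\ref{lem.disp} with $\alpha=1/2$, $\ell=m$, $2^\mu=N$, and $2^k=N^2$. Define $\Gamma$ on shorter strings by appending zeros. Given an input set $\cJ\subseteq[N]$, call a string of length at most $m$ \emph{admissible} if $\Gamma(\sigma')\subseteq\cJ$ for each of its nonempty prefixes $\sigma'$, including the string itself. The empty string is admissible. Lemma~\ref{lem.disp} gives
\begin{equation}\label{eq.few}
|\cJ|<(1-\eta)N\quad\Longrightarrow\quad\text{each length has fewer than $N^2$ admissible strings.}
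\end{equation}

\emph{Records.} A \emph{record} at level $i$ is a subset of $\{*\}\cup([i]\times\{0,1\})$, stored with one bit for each possible element. The record of $\sigma\in\{0,1\}^i$ is
\[
\langle\sigma\rangle=\{*\}\cup\{(j,\sigma_j):j\in[i]\}.
\]
For $v\in[N]$, the predicate $v\notin\Gamma(\sigma)$ has a Boolean circuit that can be constructed in time polynomial in $m$. Move its negations to the inputs by De Morgan's laws. Then replace the literal $\sigma_j$ by the bit for $(j,1)$ and the literal $\neg\sigma_j$ by the bit for $(j,0)$. The result is a monotone circuit $g_{i,v}$ on records, with $g_{i,v}(\langle\sigma\rangle)=1$ exactly when $v\notin\Gamma(\sigma)$. The test
\[
\theta_i(\cR,\cJ)=\bigwedge_{v\in[N]}\bigl((v\in\cJ)\vee g_{i,v}(\cR)\bigr)
\]
is monotone in both arguments and satisfies
\begin{equation}\label{eq.test}
\theta_i(\langle\sigma\rangle,\cJ)=1\quad\Longleftrightarrow\quad\Gamma(\sigma)\subseteq\cJ .
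\end{equation}

\emph{Tables.} For a prime $p$, define records $\cH_{i,s}$ for $0\le i\le m$ and $s\in\mathbb Z/p\mathbb Z$. Start with $\cH_{0,0}=\{*\}$ and $\cH_{0,s}=\emptyset$ for $s\ne0$. For $i\ge1$, put
\begin{equation}\label{eq.table}
\cR_{i,s}=\bigcup_{\substack{s'\in\mathbb Z/p\mathbb Z,\ \xi\in\{0,1\}\\ 2s'+\xi\equiv s,\ \cH_{i-1,s'}\ne\emptyset}}\bigl(\cH_{i-1,s'}\cup\{(i,\xi)\}\bigr),
\qquad
\cH_{i,s}=\begin{cases}\cR_{i,s}&\text{if }\theta_i(\cR_{i,s},\cJ)=1,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
Each bit of $\cR_{i,s}$ is an OR of bits from level $i-1$. Each bit of $\cH_{i,s}$ is the AND of the corresponding bit of $\cR_{i,s}$ with the test. The table is thus computed without negation.

Let $f_p(\cJ)=1$ if some nonempty $\cH_{m,s}$ contains, for every clause of $\varphi$, a pair $(j,\xi)$ such that setting variable $j$ to $\xi$ satisfies the clause. This is also a monotone condition. Let $f$ be the AND of the $f_p$ over the first $2m^2N^4$ primes.

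\smallskip
\emph{Satisfiable formulas.} We claim that, for every $p$, an admissible string $\sigma$ of length $i$ and residue $s$ satisfies $\langle\sigma\rangle\subseteq\cH_{i,s}$. This is true for $i=0$. For $i\ge1$, the induction hypothesis for the prefix of length $i-1$ gives $\langle\sigma\rangle\subseteq\cR_{i,s}$. By \eqref{eq.test} and monotonicity, $\cR_{i,s}$ passes the test, proving the claim.

Let $\sigma$ satisfy $\varphi$, and let $\cJ$ be the union of $\Gamma(\sigma')$ over the $m$ nonempty prefixes of $\sigma$. Then $1\le|\cJ|\le m^{c_0+1}$, and $\sigma$ is admissible. By the claim, every $f_p$ accepts $\cJ$.

\smallskip
\emph{Unsatisfiable formulas.} Let $|\cJ|<(1-\eta)N$. Call a string of length $i\in[m]$ a \emph{candidate} if its prefix of length $i-1$ is admissible. The candidates depend on $\cJ$ but not on $p$. By \eqref{eq.few}, each length has fewer than $2N^2$ candidates, and hence fewer than $2N^4$ pairs of candidates. The difference within a pair is a nonzero integer of absolute value less than $2^m$, so it has fewer than $m$ prime divisors. Fewer than $2m^2N^4$ primes divide any of these differences. One of our primes $p$ therefore gives distinct residues to the candidates of each length.

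For this prime, we claim that every nonempty $\cH_{i,s}$ equals $\langle\sigma\rangle$ for an admissible string $\sigma$ of length $i$ and residue $s$. This is true for $i=0$. If it holds at level $i-1$, every term of the union in \eqref{eq.table} is the record of a candidate of length $i$ and residue $s$. There is at most one such candidate $\sigma$, so $\cR_{i,s}$ is either empty or equal to $\langle\sigma\rangle$. In the latter case, \eqref{eq.test} shows that it is retained only if $\sigma$ is admissible. This proves the claim.

If $f_p$ accepted $\cJ$, the record responsible would be that of a single assignment satisfying every clause. Thus $f$ rejects $\cJ$ when $\varphi$ is unsatisfiable.

\smallskip
\emph{Size and constants.} The $j$th prime is $O(j\log j)$, and $\log_2N\le m$. There are thus $m^{O(1)}N^4$ tables, each with $m^{O(1)}N^4$ cells. Each cell requires $m^{O(1)}N$ gates and wires. The exponents of $m$ depend only on $\eta$, which gives the size bound for a suitable $c\ge c_0+1$.

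Finally, replace the constant $0$, including empty ORs, by the AND of all inputs, and replace the constant $1$ by their OR. Take the OR of the output with the AND of all inputs, and delete gates with no path to the new output. The resulting circuit rejects $\emptyset$, accepts $[N]$, and is unchanged on all other sets. Both conclusions are preserved, and every vertex now has a path to the output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.circuit}]
Choose the parameters in the following order. Let $h=\lceil10/\gamma\rceil$ and $\eta=\gamma/h$, and take $c$ from Lemma~\ref{lem.hash}. Let $N$ be the least power of two with $N\ge h\,m^{ch}$. Then $N$ is polynomial in $m$, so $N^2\le2^m$ for large $m$. Let $f$ be the circuit of the lemma. Its size is at most $m^cN^9\le N^{10}$.

Take a copy $f_\omega$ of $f$ for each word $\omega\in[N]^j$, $0\le j<h$. For $j<h-1$, identify input $v$ of $f_\omega$ with the output of $f_{\omega v}$. The output is that of the copy indexed by the empty word. The resulting circuit has $M=N^h$ inputs and size at most
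\[
N^{10}(1+N+\dots+N^{h-1})\le N^{10}M\le M^{1+\gamma}.
\]

Suppose that $\varphi$ is unsatisfiable. Every copy with output $1$ has at least $(1-\eta)N$ inputs equal to $1$. Descending through the $h$ levels, an accepted set has at least $(1-\eta)^hN^h\ge(1-\gamma)M$ elements.

Suppose that $\varphi$ is satisfiable, and let $f$ accept $\cJ$ with $|\cJ|\le m^c$. In each copy $f_\omega$ with $\omega\in\cJ^j$, $0\le j<h$, select the vertices that evaluate to $1$ when $f$ is applied to $\cJ$. Their union is a certificate. All its vertices and incident wires belong to these copies, so its volume is at most
\[
h\,m^{c(h-1)}\cdot m^cN^9\le N^{10}\le M^\gamma.\qedhere
\]
\end{proof}

\section{Inapproximability of the observer order}

\begin{theor}\label{th.net}
Each of the following problems is NP-hard for structurally observable networks with one target and a self-link at every node.
\begin{enumerate}
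\item For fixed $a,b\in(0,1)$ with $a+b>1$: distinguish networks with an assignable set of at most $n^a$ nodes from networks with $\rmin\ge n-n^b$.
\item For fixed $\varepsilon\in(0,1/2)$, among connected undirected networks of maximum degree three: distinguish networks with an assignable set of at most $n^\varepsilon$ nodes from networks with $\rmin\ge(1-\varepsilon)n$.
\end{enumerate}
\end{theor}

We apply the construction in Methods to the circuit of Theorem~\ref{th.circuit}. Lemma~\ref{lem.sound} obtains a certificate from a feasible set. Lemma~\ref{lem.complete}, which uses Lemma~\ref{lem.diag}, obtains an assignable set from a certificate. The two parts of the theorem then follow from different extensions of the core.

The core is connected, since every circuit vertex has a path to the output. Every node of an extension thus has a path to a sensor, as well as a self-link, so the network is structurally observable \cite{Lin}. A demand involving $k$ wires contributes $2k+1$ relay nodes and $k+2$ block nodes. Three more nodes come from attaching the target. A circuit of size $Z$ therefore has a core of at most $6Z$ nodes.

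\begin{lemma}[From feasible sets to certificates]\label{lem.sound}
In any extension, a block node or source is determined by $\cW$ if and only if it belongs to $\cW$. An unmeasured relay node is determined if and only if $\cW$ contains an unmeasured node of the same relay. If $\cW$ is feasible, there is a certificate $\cQ$ such that $\cW$ contains all blocks $\cP_g$, $g\in\cQ$, and all sources linked to them.
\end{lemma}

\begin{proof}
A node $j$ is determined exactly when the equations $C\bm x=0$, $CA\bm x=0$, and $I_{\cW}\bm x=0$ force $x_j=0$. For any nonzero weights, the first two equations say precisely that $\bm x$ vanishes at the sensors and at $\tau$, and that in each relay
\begin{equation}\label{eq.relay}
A_{s_jv_{j-1}}x_{v_{j-1}}+A_{s_jv_j}x_{v_j}=0,\qquad j=1,\dots,k.
\end{equation}
The solutions of \eqref{eq.relay} form a line spanned by a vector with no zero coordinate. Different relays involve different coordinates, and the block nodes and sources are unconstrained. This proves the first two assertions.

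Let $\cW$ be feasible, and let $\cQ$ consist of the vertices whose blocks meet $\cW$. By Lemma~\ref{lem.feasible}, $\cW$ contains each such block entirely, together with its sources. Since $\tau\in\cW$, the output belongs to $\cQ$. Consider a demand $(g;g_1,\dots,g_k)$ with $g\in\cQ$. Its node $v_0$ is a predecessor of a node of $\cP_g$, so it is determined, and some $v_j$ belongs to $\cW$. The neighbors of $v_j$ in blocks then belong to $\cW$. Hence $g_j\in\cQ$ if $j\ge1$, and $g_1\in\cQ$ if $j=0$. Thus $\cQ$ is a certificate.
\end{proof}

The next lemma is a standard form of structural observability in which only the diagonal varies. We include its proof.

\begin{lemma}[Generic diagonal]\label{lem.diag}
Let $G$ be a real square matrix with zero diagonal, in whose graph every node has a path to $\tau$. For almost every real diagonal matrix $\Lambda$, no complex eigenvector of $\Lambda+G$ vanishes at $\tau$.
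\end{lemma}

\begin{proof}
The conclusion is equivalent to nonsingularity of the observability matrix of $(\Lambda+G,\bm e_\tau)$. Its determinant is a polynomial in $\Lambda$, so one example suffices. Take $\Lambda=\delta^{-1}\diag(d_i)$ with distinct $d_i$. For small $\delta$, the matrix $\diag(d_i)+\delta G$ has simple eigenvalues $\lambda_j=d_j+O(\delta)$. Normalize the $j$th eigenvector by $x_j=1$. Iterating the equations $x_i=\delta(G\bm x)_i/(\lambda_j-d_i)$, $i\ne j$, gives
\[
x_\tau=\delta^{\rho}\sum_\pi G(\pi)\prod_{i\in\pi\setminus\{j\}}\frac1{d_j-d_i}+O(\delta^{\rho+1}).
\]
Here $\rho$ is the distance from $j$ to $\tau$, the sum is over shortest paths, and $G(\pi)\ne0$ is the product of the weights on $\pi$. Distinct shortest paths have distinct node sets, so the sum is a nonzero polynomial in the independent quantities $1/(d_j-d_i)$, $i\ne j$. Choose the $d_i$ so that it is nonzero for every $j$, and then take $\delta>0$ small.
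\end{proof}

\begin{lemma}[From certificates to assignable sets]\label{lem.complete}
Let $\cQ$ be a certificate that is minimal under inclusion. In any extension, let $\cW$ consist of $\tau$, the blocks $\cP_g$ with $g\in\cQ$, the sources linked to these blocks, and, in every relay, the nodes $v_j$ with $j\ge1$ and $g_j\in\cQ$. Then $\cW$ is assignable, and at most $4\vol\cQ$ of its nodes belong to the core.
\end{lemma}

\begin{proof}
A vertex of $\cQ$ with $d_-$ incoming and $d_+$ outgoing wires contributes at most $d_-+2d_+$ core block nodes and $d_+$ relay nodes. The target and its attachment add two nodes. Each incident wire is counted at most four times, which gives the bound.

\smallskip
\emph{Condition \eqref{eq.alg}.} Every predecessor of $\cW$ is a sensor, a node of $\cW$, or a node $v_0$ joined to a block of $\cQ$. In the last case, let $(g;g_1,\dots,g_k)$ be the demand of the relay. Either $g\in\cQ$ or $g_1\in\cQ$, and in both cases some $g_j$ belongs to $\cQ$. Then $v_j\in\cW$, so $v_0$ is determined. Thus $\cW$ is feasible.

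\smallskip
\emph{Condition \eqref{eq.spec}.} By \eqref{eq.alg}, the left rank in \eqref{eq.spec} is at most the right rank. It remains to show that, generically, for every $\lambda\in\mathbb C$,
\begin{equation}\label{eq.kernel}
C\bm x=0,\quad CA\bm x=0,\quad I_{\cW}A\bm x=\lambda I_{\cW}\bm x\qquad\Longrightarrow\qquad I_{\cW}\bm x=0 .
\end{equation}
Fix any nonzero off-diagonal weights. In each relay that meets $\cW$, choose a representative in $\cW$. Use \eqref{eq.relay} to replace each unmeasured coordinate of that relay outside $\cW$ by a nonzero multiple of the representative's coordinate. The hypotheses of \eqref{eq.kernel} then give
\[
(\Lambda+G)I_{\cW}\bm x=\lambda I_{\cW}\bm x,\qquad x_\tau=0,
\]
where $\Lambda$ is the diagonal of $A$ on $\cW$, and $G$ has zero diagonal and depends only on the off-diagonal weights. The graph of $G$ contains all original links between distinct nodes of $\cW$. For each demand of a vertex $g\in\cQ$, it also contains a link from the representative of the relay to $\cP_g$, obtained by substituting for $v_0$. No entries cancel, because each block node is adjacent to at most one relay node.

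Let $\cQ'\subseteq\cQ$ consist of the vertices whose blocks have a path to $\tau$ in this graph. It contains the output. If $g\in\cQ'$ and $v_j$ is the representative for one of its demands, then $g_j\in\cQ$, and the links from $\cP_{g_j}$ to $v_j$ to $\cP_g$ show that $g_j\in\cQ'$. Hence $\cQ'$ is a certificate, and $\cQ'=\cQ$ by minimality. The relay nodes and sources in $\cW$ have links to blocks of $\cQ$, so every node of $\cW$ has a path to $\tau$. Lemma~\ref{lem.diag} now gives \eqref{eq.kernel} for almost every diagonal, and thus for generic weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.net}]
In both parts we start with the circuit of Theorem~\ref{th.circuit}, whose core has at most $6M^{1+\gamma}$ nodes. If $\varphi$ is satisfiable, we take an inclusion-minimal certificate of volume at most $M^\gamma$. It contains at most $M^\gamma$ inputs. If $\varphi$ is unsatisfiable, every certificate contains at least $(1-\gamma)M$ inputs.

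\smallskip
\emph{Part 1.} Choose $\beta$ with $1-a<\beta<b$, and then $\gamma\in(0,1/4]$ such that
\begin{equation}\label{eq.param}
\frac{\beta}{1-\gamma}<b,\qquad 1-\beta(1-\gamma)<a .
\end{equation}
Take both numbers rational. Write $M=2^\mu$, and put $\ell=\lceil\mu/\beta\rceil$, $k=\lceil\mu/(1-\gamma)\rceil$, and $L=2^\ell$. Then $k\le\ell$, since $\beta<1-\gamma$. Moreover, $M=\Theta(L^\beta)$, and \eqref{eq.param} gives
\begin{equation}\label{eq.small}
2^k+6M^{1+\gamma}=O\bigl(M^{1/(1-\gamma)}\bigr)=o(L^b).
\end{equation}

Apply Lemma~\ref{lem.disp} with $\alpha=\gamma$ and $\eta=1/4$ to obtain sets $\Gamma(\sigma)\subseteq[M]$ of circuit inputs, for $\sigma\in\{0,1\}^\ell$. Call an input \emph{light} if it belongs to at most $4L\ell^{c_0}/M$ of these sets. By counting incidences, at least $3M/4$ inputs are light. For each $\sigma$ such that $\Gamma(\sigma)$ contains a light input, create a source, and link it to one node of $\cP_v$ for every light $v\in\Gamma(\sigma)$. The sets $\Gamma(\sigma)$ of the omitted strings cover at most $M/4$ inputs, so fewer than $2^k$ strings are omitted. By \eqref{eq.small}, the network has $n=(1+o(1))L$ nodes. It is constructed in polynomial time.

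If $\varphi$ is satisfiable, Lemma~\ref{lem.complete} and \eqref{eq.param} give an assignable set of size at most
\[
4M^\gamma+M^\gamma\cdot\frac{4L\ell^{c_0}}{M}=L^{1-\beta(1-\gamma)+o(1)}\le n^a .
\]

If $\varphi$ is unsatisfiable, let $\cW$ be any feasible set. The certificate of Lemma~\ref{lem.sound} contains at least $3M/4$ inputs, and hence at least $M/2$ light inputs. If the source of $\sigma$ lies outside $\cW$, then $\Gamma(\sigma)$ contains none of these light inputs. By Lemma~\ref{lem.disp}, fewer than $2^k$ sources lie outside $\cW$. Therefore $n-|\cW|\le2^k+6M^{1+\gamma}\le n^b$, by \eqref{eq.small}.

\smallskip
\emph{Part 2.} Take a rational $\gamma\in(0,\varepsilon/4]$. Lengthen the block of every input by $K=\lceil M^{2\gamma}\rceil$ nodes, and add no sources. The network is connected and undirected, has maximum degree three, and has $n=(1+o(1))MK$ nodes. If $\varphi$ is satisfiable, Lemma~\ref{lem.complete} gives an assignable set of size at most $(4+K)M^\gamma\le M^{4\gamma}\le n^\varepsilon$. Otherwise, Lemma~\ref{lem.sound} gives $\rmin\ge(1-\gamma)MK\ge(1-\varepsilon)n$.
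\end{proof}

\begin{remark}\label{rem.sym}
Part~2 also holds when genericity is taken among symmetric matrices $A$. The description of determined nodes in Lemma~\ref{lem.sound} is valid for all nonzero weights, and Lemma~\ref{lem.complete} varies only the diagonal. In the necessity part of Lemma~\ref{lem.feasible}, both $w$ and $j$ are unmeasured, so the common weight $A_{wj}=A_{jw}$ does not occur in $CA$. The same proofs therefore apply.
\end{remark}

\end{document}
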